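# Separation Capability and Nonlinearity:

Claude

*Autonomous unpublished manuscript*

## A Converse to the Steepness Lemma and a Complementary Pair from Dawson's Integral

**Abstract.** We ask whether a pre-fixed ICA nonlinearity is determined by the class of sources it separates. Separation here means local stability for the averaged natural gradient algorithm without whitening. We consider odd nonlinearities of polynomial growth whose scale equation is monotone. Up to steepness the answer is yes, with exactly two exceptional families: a linear term plus a power, and a linear term plus Dawson's integral. The second family supplies the only pairs that never fail on the same source. In contrast, finitely many distinct nonlinearities of our class built from logistic, Gaussian or Cauchy mixtures realize every pattern of success and failure.

## 1 Introduction

Xu, Cheung, Ruan and Amari [10] argued that a nonlinearity need only match the sources loosely, so that one nonlinearity serves a whole class of distributions. Their Lemma shows that changing the steepness leaves this class unchanged. We ask the converse: *what else leaves it unchanged?* The same analysis decides when two nonlinearities can share all sources between them, as the logistic and cubic cases of [10] might suggest.

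The stability conditions are known [2, 3]. Mathis and Douglas [8] showed that no fixed nonlinearity with a convergent Taylor series works on every source, while a threshold tuned to the source handles the symmetric ones. Extended Infomax [6] switches between two nonlinearities, and the one-bit-matching conjecture [7] proposes the sign of the kurtosis as the switch. If the outputs are constrained to be white, the stability condition is linear in the nonlinearity, so every function is complemented by its negative [5, 1]. In the scheme of [10] each nonlinearity chooses its own output scale, and that argument breaks down. We know of no earlier classification of nonlinearities by their capability in this scheme.

For the class of nonlinearities defined in Section 2, we exhibit exactly complementary pairs (Theorem 1). We then find all pairs with equal capability and all pairs without a common failure (Theorem 2). Theorem 3 treats finite banks of mixture-type nonlinearities. All results concern the local stability of separation, and none asserts global convergence.

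## 2 Problem and the separation capability

Independent sources $\mathbf s$ are observed through $\mathbf x=\mathbf{As}$, with $\mathbf A$ nonsingular, and the outputs are $\mathbf y=\mathbf{Wx}$. For model densities $g_i$, put $\phi_i=-g_i'/g_i$, which is $-h_i$ in [10]. The averaged algorithm is

$$\dot{\mathbf W}=E[\mathbf I-\boldsymbol\phi(\mathbf y)\mathbf y^T]\,\mathbf W. \tag{1}$$

We call $\phi$ *admissible* if:

- it is odd and nonlinear, and $|\phi(y)|\le K(1+|y|)^N$ for some $K,N$;
- $\psi(y)=y\phi(y)$ is nondecreasing on $(0,\infty)$, strictly increasing where it is positive, and has a limit in $(1,\infty]$.

This covers every increasing odd nonlinear function of polynomial growth, as well as the sign function and the Student scores. Functions equal almost everywhere are identified.

A *source* has mean zero, variance one and a density in the Schwartz class. For nonsmooth $\phi$, the expression $E\phi'(y)$ means $-\int\phi\,p_y'$. Each source determines a unique output variance $t>0$ and a number $\kappa$ through

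$$E\psi(\sqrt t\,s)=1,\qquad \kappa=t\,E\phi'(\sqrt t\,s). \tag{2}$$

Up to permutation, the separating equilibria are $y_i=\pm\sqrt{t_i}\,s_i$. We recall their linearization [2]. Under $\mathbf y\to(\mathbf I+\mathbf e)\mathbf y$, the entry $e_{ii}$ decays at the rate $\int y\,p_{y_i}\,d\psi_i>0$, and

$$\frac{d}{d\,\text{time}}\begin{bmatrix}e_{ij}\\ e_{ji}\end{bmatrix}=-\begin{bmatrix}\kappa_it_j/t_i&1\\1&\kappa_jt_i/t_j\end{bmatrix}\begin{bmatrix}e_{ij}\\ e_{ji}\end{bmatrix}. \tag{3}$$

Separation is therefore asymptotically stable if every $\kappa_i>1$, and unstable if two channels have $\kappa_i<1$. If $\phi$ has a bounded continuous derivative, $\psi'>0$ on $(0,\infty)$ and $\psi\to\infty$, the same calculation applies to every law of mean zero and variance one.

We say that $\phi$ *succeeds* on $s$ if $\kappa>1$ and *fails* on $s$ if $\kappa<1$. Its *capability* $S(\phi)$ is the set of sources on which it succeeds.

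A change of steepness, $\phi(y)\to b\phi(by)$, preserves $\kappa$. We use it to *normalize* $\phi$ so that $E\psi(Z)=1$, where $Z$ is standard Gaussian. From now on, *distinct* means distinct after normalization.

For odd $f$, define

$$M_f(v)=v^{-1}E[\sqrt vZ\,f(\sqrt vZ)]=Ef'(\sqrt vZ),\qquad v>0.$$

This is the random-input describing function of control theory [4]. For an even function $F$ of polynomial growth, $\sqrt v\,EF(\sqrt vZ)$ is a Laplace transform in $1/v$. Hence $EF(\sqrt vZ)$ is analytic in $v$ and determines $F$. In particular $M_f$ determines $f$.

For normalized admissible $\phi$, put $m=M_\phi-1$. Then $m\not\equiv0$, and

$$m(1)=0,\qquad 1+m>0,\qquad 1+m'(1)>0,\qquad v(1+m(v))=O(\sqrt v)\ \text{ as }v\to0. \tag{4}$$

The third property holds because $1+m'(1)=\frac12\operatorname{Cov}(\psi(Z),Z^2)$.

## 3 Capability and Nonlinearity

We first describe two families within which the capability does not determine the nonlinearity. We then show that there are no others.

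**(i) Power type.** Let $\phi=ay+bf$, where $f(y)=|y|^q\operatorname{sgn}y$, with $a\ge0$, $b>0$, $q\ge0$ and $q\ne1$. By (2),

$$\kappa-1=b\,t^{(q+1)/2}\,E[f'(s)-sf(s)].$$

So the capability depends only on $q$.

**(ii) Dawson type.** For $\alpha>0$, let

$$d_\alpha(y)=e^{-\alpha y^2/2}\int_0^ye^{\alpha x^2/2}dx,\qquad\text{so that}\qquad d_\alpha'=1-\alpha y\,d_\alpha. \tag{5}$$

This is a rescaled Dawson integral. Solving the same differential equation gives

$$d_\alpha(y)=\alpha^{-1/2}\int_0^\infty e^{-x^2/2}\sin(\sqrt\alpha\,xy)\,dx. \tag{6}$$

Thus $|d_\alpha'|\le1$. Taking Gaussian expectations in (5) gives $M_{d_\alpha}(v)=1/(1+\alpha v)$. The normalized nonlinearities *of Dawson type* are

$$\phi(y)=ay+c\,d_\alpha(y),\qquad a=1-\frac c{1+\alpha},\qquad c\ne0. \tag{7}$$

Define

$$\Delta_\alpha(s)=\frac1{1+\alpha}-E[s\,d_\alpha(s)].$$

If $Es^4<\infty$, then $\Delta_\alpha/\alpha\to(Es^4-3)/3$ as $\alpha\to0$. So $\Delta_\alpha$ is a bounded analogue of the kurtosis.

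**THEOREM 1** *Consider the nonlinearity (7).*

*(a) If it is admissible, then on every source*

$$\kappa-1=(t-1)(1+\alpha at),\qquad \operatorname{sgn}(\kappa-1)=\operatorname{sgn}\big(c\,\Delta_\alpha(s)\big). \tag{8}$$

*(b) If $0<|c|\le\frac12$, it is admissible, and (8) holds for every law of mean zero and variance one. For any number of independent such laws with $\Delta_\alpha(s_i)\ne0$, the choice $c_i=\frac12\operatorname{sgn}\Delta_\alpha(s_i)$ makes the equilibrium $y_i=\sqrt{t_i}\,s_i$ asymptotically stable.*

*(c) Unless $|s|$ has the law of $|Z|$, the zeros of $\alpha\mapsto\Delta_\alpha(s)$ on $(0,\infty)$ are isolated.*

**Proof** (a) Letting $v\to\infty$ in $1+m>0$ gives $a\ge0$. By (5),

$$\phi'=a+c-\alpha(\psi-ay^2).$$

At equilibrium $E\psi=1$ and $Ey^2=t$. Also $a+c-\alpha=1-\alpha a$ by (7). Hence $\kappa=t(1-\alpha a+\alpha at)$, which is the first identity. By monotonicity of $\psi$, the sign of $t-1$ is that of $1-E\psi(s)=c\Delta_\alpha(s)$.

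(b) Here $\phi'$ is bounded and $\phi'\ge a-|c|>0$. So (2), (3) and the proof of (a) require only a finite variance.

(c) By (5) and (6),

$$\alpha^2\Delta_\alpha(s)=\alpha\Big(Ed_\alpha'(s)-\frac1{1+\alpha}\Big)=\int_0^\infty e^{-x/\alpha}\big[E\cos(\sqrt{2x}\,s)-e^{-x}\big]dx.$$

This Laplace transform is analytic. It vanishes identically only if $E\cos(\omega s)=e^{-\omega^2/2}$ for all $\omega$. □

Thus two Dawson nonlinearities of the same $\alpha$ and opposite signs divide all sources between them, apart from those on the hyperplane $\Delta_\alpha=0$. The exception in (c) is unavoidable. Since $\psi$ and $\phi'$ are even, such a source has $\kappa=1$ for every admissible nonlinearity.

**(iii) Arbitrary pairs.** We compare nonlinearities on small perturbations of the Gaussian. Let $\mathcal U$ be the space of finitely supported signed measures $u=\sum_jw_j\delta_{v_j}$ on $(0,1)$ with $\sum_j w_j=\sum_j w_jv_j=0$. Write $u[f]=\sum_jw_jf(v_j)$. With $\gamma_v$ the $N(0,v)$ density, put

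$$p_u=\gamma_1+\sum_jw_j\gamma_{v_j}.$$

For $v<1$, the ratio $\gamma_v/\gamma_1$ and its derivatives are bounded. So, for small $u$ in a fixed finite-dimensional subspace, $p_u$ is a symmetric log-concave source density. We call these *test sources*. They can be taken arbitrarily close to the Gaussian.

**Lemma 1** *(a) If $f_1,\dots,f_l$ are analytic on $(0,\infty)$ and linearly independent modulo affine functions, the numbers $u[f_i]$ can be prescribed arbitrarily by some $u\in\mathcal U$.*

*(b) Let $D=v\,d/dv$ and $\tau=\log t$. For a normalized admissible $\phi$, any $R\ge0$, and $u\to0$ in a fixed finite-dimensional subspace of $\mathcal U$,*

$$\tau=-\frac{u[vm]}{1+m'(1)}+O(|u|^2),\qquad \frac{\kappa-1}t=\sum_{j=0}^R\frac{\tau^j}{j!}\,u[(1-v)D^jm]+O(|u|^{R+2}). \tag{9}$$

**Proof** (a) The functions $1,v,f_1,\dots,f_l$ are independent on $(0,1)$. Their vectors of values therefore span $\mathbb R^{l+2}$.

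(b) For the density $p_u$, the equations (2) read

$$1=tM_\phi(t)+t\,u[v\,m(tv)],\qquad \kappa=tM_\phi(t)+t\,u[m(tv)].$$

The implicit function theorem and (4) give the expansion of $\tau$. Subtracting the two equations gives $\kappa-1=t\,u[(1-v)m(e^\tau v)]$. Now expand in $\tau$. □

For two nonlinearities, the *outcome* on a source is the pair of signs of $\kappa_1-1$ and $\kappa_2-1$. We consider the four outcomes $(\pm,\pm)$, and call $(+,-)$ and $(-,+)$ *mixed*. The next lemma involves the equation

$$v\,m'=\Big(\sigma+\frac{\eta v}{v-1}\Big)m+\beta, \tag{10}$$

where $\sigma,\eta,\beta$ are real constants.

**Lemma 2** *Let $\phi_1,\phi_2$ be distinct, normalized and admissible. Suppose that one of the four outcomes occurs on no test source. Then $m_2=\rho m_1$ with $\rho\ne0,1$, and both outcomes $\pm(+,\operatorname{sgn}\rho)$ occur. Moreover, one of the following holds.*

*(A) Both nonlinearities are of Dawson type with the same $\alpha$.*

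*(B) Both are of power type with the same $q$. Then $\rho>0$, and $m_1$ solves (10) with $\eta=0$.*

*(C) The function $m_1$ solves (10) with $\eta\ne0$. If $\rho>0$, a mixed outcome occurs. If $\rho<0$ and $\eta<0$, the outcome $(-,-)$ occurs.*

**Proof** Each $(1-v)m_k$ has a double zero at $v=1$. So a linear combination of them is affine only if it vanishes. If $m_1,m_2$ were linearly independent, Lemma 1 with $R=0$ would give all four outcomes. Hence $m_2=\rho m_1$. Write $m=m_1$ and

$$B=(1-v)m,\qquad B_1=(1-v)vm',\qquad C=vm.$$

Taking $\pm\epsilon u$ with $u[B]\ne0$ gives the outcomes $\pm(+,\operatorname{sgn}\rho)$.

*The second order.* On $\mathcal U_0=\{u\in\mathcal U:u[B]=0\}$, define $Q(u)=u[B_1]\,u[C]$. Put

$$\rho_1=1,\qquad \rho_2=\rho,\qquad \theta_k=\frac{\rho_k}{1+\rho_km'(1)}.$$

The numbers $\theta_1,\theta_2$ are different, and by (4) each $\theta_k$ has the sign of $\rho_k$. Take $u=\epsilon u_0+\epsilon^2\xi u_1$, where $u_0\in\mathcal U_0$ and $u_1[B]=1$. By (9) with $R=1$,

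$$\kappa_k-1=\epsilon^2\rho_k\big(\xi-\theta_kQ(u_0)\big)+O(\epsilon^3).$$

If $Q(u_0)\ne0$, the choice $\xi=\frac12(\theta_1+\theta_2)Q(u_0)$ gives the outcome

$$\operatorname{sgn}\big[(\theta_2-\theta_1)Q(u_0)\big]\cdot(+,-\operatorname{sgn}\rho). \tag{11}$$

Since an outcome is missing, $Q$ cannot take both signs. Therefore the linear forms $u[C]$ and $u[B_1]$ are dependent on $\mathcal U_0$. There are two cases.

*Case 1: $u[C]$ vanishes on $\mathcal U_0$.* By Lemma 1(a), $C$ is a multiple of $B$ plus an affine function. That affine function vanishes at $v=1$. Solving for $m$ gives

$$m(v)=\frac{\beta(v-1)}{1-\mu+\mu v},\qquad\beta\neq0.$$

Since $m$ has no pole on $(0,\infty)$, we have $0\le\mu\le1$. The value $\mu=1$ contradicts the last property in (4). For $0<\mu<1$, the function $m$ is a multiple of $(1+\alpha v)^{-1}-(1+\alpha)^{-1}$ with $\alpha=\mu/(1-\mu)$, which gives (A). For $\mu=0$, it solves (10) with $\eta=0$, a situation treated below.

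*Case 2: $u[C]$ does not vanish identically on $\mathcal U_0$.* Then $u[B_1]=-\eta\,u[C]$ on $\mathcal U_0$ for some $\eta$. As before, $B_1+\eta C=\sigma B+\beta(1-v)$, which is (10). Also $Q=-\eta\,u[C]^2$. If $\eta\ne0$, the assertions in (C) follow from (11), because $\theta_2<0<\theta_1$ when $\rho<0$.

It remains to treat (10) with $\eta=0$. Its nonzero solutions with $m(1)=0$ are multiples of $\log v$, or of $v^\sigma-1$ with $\sigma\ne0$. Positivity of $1+m_k$ excludes the logarithm and forces $m_k=b_k(v^\sigma-1)$ with $0<b_k\le1$. The last property in (4) gives $\sigma\ge-\frac12$. These are the describing functions of power type with $q=2\sigma+1$, which gives (B). □

**Lemma 3** *Let $m$ be analytic on $(0,\infty)$ and solve (10). Then $m$ is a polynomial if either*

*(a) $\sigma<0$ and $m$ is bounded near $0$, or*

*(b) $m$ has an asymptotic expansion at $0$ in nonnegative integer powers of $v$.*

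**Proof** On $(0,1)$ the homogeneous equation has the solution $H=v^\sigma(1-v)^\eta$. Variation of constants and termwise integration give $m=f+KH\ell$, where $K$ is constant and $f$ is holomorphic in the unit disc. Here $\ell=\log v$ if $\sigma$ is a nonnegative integer, and $\ell=1$ otherwise. Either hypothesis forces $K=0$.

Write $m=\sum a_jv^j$. Equation (10) gives

$$(j-\sigma)a_j=(j-1-\sigma-\eta)a_{j-1},\qquad j\ge2.$$

If the series does not terminate, it has radius one and its coefficients eventually have one sign. By Pringsheim's theorem [9], such a series is singular at $v=1$. This contradicts the analyticity of $m$. □

**THEOREM 2** *Let $\phi_1,\phi_2$ be distinct, normalized and admissible.*

*(a) $S(\phi_1)=S(\phi_2)$ if and only if both are of power type with the same $q$, or both are of Dawson type with the same $\alpha$ and $c_1c_2>0$.*

*(b) There is no source on which both fail if and only if both are of Dawson type with the same $\alpha$ and $c_1c_2<0$.*

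*(c) Suppose that $\phi_1$ is $C^\infty$ near the origin and is not a polynomial. Unless both are of Dawson type with the same $\alpha$, all four outcomes occur on test sources.*

**Proof** The "if" parts follow from (i) and Theorem 1(a).

(a) Equal capabilities exclude mixed outcomes. Lemma 2 then gives $\rho>0$ and rules out (C). This leaves (A) and (B).

(b) If $(-,-)$ never occurs, Lemma 2 gives $\rho<0$, which rules out (B). Suppose that (C) holds. Then $\eta>0$. The inequalities $1+m_1>0$ and $1+\rho m_1>0$ show that $m_1$ is bounded on $(0,\infty)$.

Direct substitution shows that $m_1(1/v)$ solves (10) with $(\sigma,\eta,\beta)$ replaced by $(-\sigma-\eta,\eta,-\beta)$. Since $\eta>0$, at least one of $\sigma$ and $-\sigma-\eta$ is negative. By Lemma 3(a), either $m_1(v)$ or $m_1(1/v)$ is a bounded polynomial. It vanishes at $1$, so $m_1\equiv0$, a contradiction. Hence (A) holds with $\rho<0$.

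(c) Taylor's formula at the origin and the growth bound show that $m_1$ satisfies the hypothesis of Lemma 3(b). If an outcome were missing and (A) did not hold, $m_1$ would solve (10), and so would be a polynomial. The odd monomials have $M_{y^{2j+1}}=(2j+1)!!\,v^j$, so $\phi_1$ would be a polynomial too. □

By (c) and Theorem 1, a smooth non-polynomial admissible nonlinearity cannot be improved within the admissible class: $S(\phi_1)\subseteq S(\phi_2)$ forces equality. For example, any admissible replacement for the logistic nonlinearity of [10], other than a change of steepness, fails on some source on which the logistic succeeds.

**(iv) A polynomial that can be improved.** The polynomial exception in (c) cannot be dropped. Let $\phi=(y^3+y^5)/18$ and $\tilde\phi=(y+\phi)/2$, both of which are normalized. Put $X=3-Es^4$ and $Y=5Es^4-Es^6$. Then

$$\kappa-1=\frac{t^2}{18}(X+tY),\qquad \tilde\kappa-1=\frac{\tilde t^{\,2}}{36}(X+\tilde tY),$$

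and $\tilde t$ lies between $1$ and $t$. Suppose that $\kappa>1$.

- If $t\le1$, the formula $\kappa=(3t^2+5t^3Es^4)/18$ forces $X<0$. Hence $Y>0$ and $X+Y>0$.
- If $t>1$, then $E\psi(s)<1$, which says $X+Y/6>0$. Together with $X+tY>0$, this gives $X+Y>0$.

In both cases $X+\tilde tY>0$. So $S(\phi)\subseteq S(\tilde\phi)$, and the inclusion is strict by Theorem 2(a).

## 4 Nonlinearities from mixtures of densities

An admissible $\phi$ is *of mixture type* if it is a linear combination of $y$ and finitely many functions $g'/g$, where each $g$ is a finite mixture of logistic, Gaussian or Cauchy densities. This class is closed under changes of steepness. It includes the admissible functions $ay+c\tanh(by)$, the Student scores, and the mixtures in eq. (8) of [10] with frozen parameters, whenever their scores are admissible.

**THEOREM 3** *Let $\phi_1,\dots,\phi_r$ be distinct admissible nonlinearities of mixture type, and let $I\subseteq\{1,\dots,r\}$. There is a test source on which $\phi_k$ succeeds for every $k\in I$ and fails for every $k\notin I$.*

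**Proof** Normalize the $\phi_k$, and let $\mathcal F$ be the span of the functions $\phi_k-y$. Each $f\in\mathcal F$ is odd and satisfies $M_f(1)=0$. On the real line, all its derivatives have polynomial growth.

*Poles.* Each mixture $g$ is a quotient of entire functions of order at most two, and is positive on the real line. Hadamard's factorization theorem [9] gives

$$\frac{g'(z)}{g(z)}=A_0+A_1z+\sum_\zeta n_\zeta\frac{z^2}{\zeta^2(z-\zeta)}.$$

The sum runs over the zeros and poles of $g$, with signed multiplicities $n_\zeta$, and converges absolutely away from them. So each $f\in\mathcal F$ is meromorphic, with simple nonreal poles. If it has no pole, all these sums cancel and $f$ is linear. Then $M_f(1)=0$ gives $f=0$.

*Independence.* We claim that, for $f_*,f_0,\dots,f_r\in\mathcal F$, the function

$$vM_{f_*}+(1-v)\sum_{j=0}^rD^jM_{f_j} \tag{12}$$

is affine only if $f_*=f_0=\dots=f_r=0$.

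Put $Tf=(yf'-f)/2$. Then $DM_f=M_{Tf}$, and $T$ raises the order of every nonzero pole by one. With $F=\sum_jT^jf_j$, the function (12) is the expectation of $yf_*+F'-yF$ at $y=\sqrt vZ$. If (12) is affine, then $yf_*+F'-yF$ is therefore a quadratic polynomial.

Suppose that some $f_j\ne0$, and take the largest such $j$. At a pole of $f_j$, the function $F'-yF$ has a pole of order $j+2$, which $yf_*$ cannot cancel. Hence all $f_j$ vanish. Then $f_*$ has no pole, so it vanishes too. This proves the claim.

*Construction.* The functions $e_k=m_k/(1+m_k'(1))$ are nonzero. They are distinct, because $m_k=e_k/(1-e_k'(1))$. So there is a linear form $\pi$ on $\mathcal F$ for which the numbers

$$\theta_k=-\frac{\pi_k}{1+m_k'(1)},\qquad\text{where }\pi_k=\pi(\phi_k-y),$$

are distinct and nonzero. By the claim and Lemma 1(a), there are $u_*,u_0,\dots,u_{r-1}\in\mathcal U$ such that, for all $f\in\mathcal F$ and $0\le j\le r$,

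$$\begin{aligned}u_*[vM_f]&=\pi(f),& u_*[(1-v)D^jM_f]&=0,\\ u_i[vM_f]&=0,& u_i[(1-v)D^jM_f]&=j!\,\delta_{ij}\,\pi(f).\end{aligned}$$

Choose a polynomial $P(x)=\sum_{i<r}b_ix^i$ with $\pi_kP(\theta_k)=1$ for $k\in I$ and $\pi_kP(\theta_k)=-1$ for $k\notin I$. Put

$$u=\epsilon u_*+\sum_{i<r}b_i\,\epsilon^{r+1-i}u_i.$$

By (9) with $R=r$, we have $\tau_k=\epsilon\theta_k+O(\epsilon^2)$ and

$$\frac{\kappa_k-1}{t_k}=\pi_k\sum_{i<r}b_i\epsilon^{r+1-i}\tau_k^i+O(\epsilon^{r+2})=\epsilon^{r+1}\big(\pi_kP(\theta_k)+O(\epsilon)\big).$$

For small $\epsilon>0$ these numbers have the required signs. □

Taking $I$ empty shows that every finite bank of mixture type fails entirely on some smooth, symmetric, log-concave source.

## 5 Example

The values in this section are computed from formulas, without simulation. Extended Infomax [6] uses $\phi=y+k\tanh y$ and switches by the rule

$$k=\operatorname{sgn}\Gamma,\qquad \Gamma=E[\operatorname{sech}^2y]\,E[y^2]-E[y\tanh y].$$

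At a separating equilibrium, $\kappa-1=k\Gamma$. If both signs fail on a source, the rule therefore demands the opposite sign at each of the two equilibria. Theorem 3 says that such sources exist.

A familiar discrete signal also has this property. The duobinary signal takes the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. Let $x$ be the nonzero output amplitude at equilibrium, and put $T=\tanh x$. Then

$$x^2+kxT=2,\qquad \kappa-1=\tfrac12kx\big[x(1-T^2/2)-T\big].$$

- For $k=1$, we have $1.05<x<1.1$ and $T>0.78$, so the bracket is negative. Numerically, $\kappa\approx0.97$.
- For $k=-1$, we have $1.95<x<2$ and $T<0.965$, so the bracket is positive. Numerically, $\kappa\approx0.90$.

Thus separation of two duobinary signals is unstable for all four choices of the two signs.

Now take the Dawson pair with $\alpha=1$:

$$\phi_+=\tfrac34y+\tfrac12d_1(y),\qquad \phi_-=\tfrac54y-\tfrac12d_1(y).$$

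The table lists the two synthetic signals of the experiment in [10], a Laplace signal in place of its speech signal, and the duobinary signal. All are standardized.

| Source | $\Delta_1$ | Succeeds |
|---|---|---|
| beta(0.5, 0.5) | $e^{-1}-\frac12\approx-0.132$ | $\phi_-$ |
| uniform | $d_1(\sqrt3)/\sqrt3-\frac12\approx-0.090$ | $\phi_-$ |
| Laplace | $\int_0^\infty e^{-x}(1+x)^{-1}dx-\frac12\approx0.096$ | $\phi_+$ |
| duobinary | $\frac12-d_1(\sqrt2)/\sqrt2\approx-0.038$ | $\phi_-$ |

The sign can be chosen blindly, by evaluating $\Delta_1$ on each standardized output. Near a separating equilibrium with all $\Delta_1(s_i)\ne0$, this choice is constant and correct. Theorem 1(b) then makes the switched system locally stable as well.

## 6 Conclusion

Among admissible nonlinearities, the local separation capability determines the nonlinearity up to steepness, except within the power and Dawson families. Two admissible nonlinearities avoid a common failure only if they form an opposite Dawson pair, and no finite bank of admissible mixture type avoids one. For a switching algorithm without whitening, this singles out Dawson's integral as the replacement for $\tanh$. We have not classified general banks of three or more nonlinearities, nor the basins of attraction of the Dawson pair.
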